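# When Is Bonferroni Exact for Best Subsets? Limit Laws for Large Spurious Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum spurious correlation is the largest multiple correlation between a response and $s$ out of $p$ covariates that are independent of it. For $s\ge2$, the available limit theory requires $s\log p$ to be a small power of the sample size $n$, so that the spurious correlation tends to zero. We derive its distribution in regimes where it is large, for Gaussian designs with correlated columns and an arbitrary response.

First, we find when the $\binom ps$ fitted models behave like independent tests. Provided that $p$ exceeds a fixed power of $n$, we give a necessary and sufficient condition, whose boundary is at $s\log p\approx n\log s$, and we obtain the limit law in the critical window.

Second, when $\log p\ge\sqrt n\log^3n$, we prove a Gumbel limit for every model size $1\le s\le n-2$. The effective number of tests is $\binom ps$ times the probability that a model is *balanced*. In a wide range this probability is asymptotically the Dirichlet measure of a permutohedron.

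None of these limits depends on the covariance matrix, and in all of them the best spurious models share no variables.

**Keywords:** High dimension, spurious correlation, best subset regression, Poisson approximation, phase transition.

## 1. Introduction

A search through many covariates produces a good fit even when none of them is related to the response. To judge a selected model, one therefore needs the distribution of the best fit that noise alone would produce. Fan, Shao and Zhou (2018) proposed as a benchmark the maximum spurious correlation
$$\hat R_n(s,p)=\max_{|S|=s}\ \max_{\boldsymbol\alpha}\ \widehat{\rm corr}_n(\varepsilon,\boldsymbol\alpha^{\rm T}\mathbf X_S),$$
where the response $\varepsilon$ is independent of the $p$ covariates $\mathbf X$. For sub-Gaussian data with $s\log(pn)=o(n^{1/7})$, they approximated $\sqrt n\hat R_n$ by a Gaussian supremum that depends on the covariance matrix $\boldsymbol\Sigma$. For independent covariates, $n\hat R_n^2$ then behaves like the sum of the $s$ largest of $p$ chi-square variables.

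Their motivating gene expression study has $n=90$, $p=47292$ and $s=25$, so $s\log p$ is about $3n$. An observed correlation of $0.92$ turns out to be below chance there. The benchmark matters most in such problems, but they lie outside a theory in which $\hat R_n\to0$. What is the distribution of $\hat R_n$ when it is not small?

The question is an old one. Each of the $\binom ps$ models has an $R^2$ with a known beta distribution, and the difficulty is the dependence between models. Diehr and Hoflin (1974) studied the maximum by simulation. Rencher and Pun (1980) treated the models as independent and adjusted their number empirically. Foster, Smith and Whaley (1997) applied such rules, and the Bonferroni bound, in finance. These approaches raise a second question: how many independent tests is a best subset search worth?

We answer both questions in two regimes.

1. Suppose that $p$ exceeds a fixed power of $n$. For $s\ge2$, the search is worth exactly $\binom ps$ independent tests if and only if
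$$\frac{s\log p-(n-1)\log s}{n-1-s}-\frac12\log\log s\to\infty .\tag{1.1}$$
In the critical window it is worth an explicit fraction of them (Theorem 3.1).

2. Suppose that $\log p\ge\sqrt n\log^3n$. Then we obtain the limit law for every $s\le n-2$ (Theorem 3.2). This includes $s\log p\sim cn$, where $\hat R_n^2\to1-e^{-2c}$. The exponent $1/2$ in the condition on $\log p$ cannot be lowered.

The case $s=1$ with independent covariates is well understood. See Fan, Guo and Hao (2012) and, for all growth rates of $p$, Zhang (2017). Cai and Jiang (2012) and Cai, Fan and Jiang (2013) treat pairwise correlations. In those problems the individual statistics are pairwise independent, which fails for overlapping models. Fan and Zhou (2016) extend the Gaussian approximation to generalized linear models, again with $s\log p$ a small power of $n$.

For large models, Nakanishi-Ohno et al. (2016) predict the size of the optimal residual by the replica method. Gamarnik and Zadik (2022) estimate it for binary coefficients by a conditional second moment argument. Neither paper gives a limit distribution. Dong et al. (2026) study a related maximum over principal minors.

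Our proofs use the Chen–Stein method with truncation. Counting only balanced objects is an idea from random graphs [Bollobás (1981)], and barrier arguments go back to Bramson (1978). The difficulty specific to our problem is that there are $2^s-2$ barriers, and the event that all are respected may be exponentially rare. Its probability is nevertheless needed to within a factor $1+o(1)$. We obtain this precision from a flow that equalizes the regression coefficients. A separate argument, based on hypercontractivity, passes from independent to correlated covariates.

Section 2 sets out the model. Section 3 states the limit theorems, and Section 4 turns them into critical values. All proofs are in Section 5.

## 2. Best subsets, conditions, and notation

All limits are taken as $n\to\infty$, with $p$, $s$ and $\boldsymbol\Sigma$ depending on $n$ and $1\le s\le n-2$.

**Condition 2.1.** The $n$ covariate vectors are i.i.d. $N(\mathbf 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma=(\sigma_{ij})$ is a correlation matrix. The vector of $n$ responses is independent of them and almost surely nonconstant.

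**Condition 2.2.** For fixed $\epsilon_0,c_0\in(0,1]$ and $C_0\ge0$, one of the following holds:

(i) $\boldsymbol\Sigma=\mathbf I_p$ and $p\ge n^{2+\epsilon_0}$;

(ii) $\lambda_{\min}(\boldsymbol\Sigma)\ge c_0$, $\lambda_{\max}(\boldsymbol\Sigma)\le n^{C_0}$ and $p\ge n^{3(C_0+12)/c_0}$.

Write
$$m=n-1,\qquad a=(m-s)/2,\qquad L=\log p .$$
For $K\subseteq[p]=\{1,\dots,p\}$, let $r_K$ be one minus the $R^2$ of the regression on the covariates in $K$ and an intercept. Thus $\hat r:=\min_{|S|=s}r_S=1-\hat R_n^2(s,p)$.

Let $F_j$ be the ${\rm Beta}(a,j/2)$ distribution function. Each $r_S$ with $|S|=s$ has distribution function $F=F_s$. Define $t_x$, $N(x)$ and $\hat P$ by
$$\binom psF(t_x)=x,\qquad N(x)=\#\{S:|S|=s,\ r_S\le t_x\},\qquad \hat P=\binom psF(\hat r).$$
Then $\hat P$ is the Bonferroni-adjusted $p$-value of the $F$-test for the best model, and $\mathbb EN(x)=x$.

**Definition 2.1.** The best subsets are *asymptotically Poisson with index* $\theta_n\in(0,1]$ if the following holds for every $x>0$. The count $N(x/\theta_n)$ converges in law to ${\rm Poisson}(x)$, and with probability tending to one the subsets it counts are pairwise disjoint.

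In that case $\theta_n\hat P$ converges to the standard exponential law, so $\theta_n\binom ps$ is the effective number of tests. For the indices found below, Lemma 5.1(c) turns this into the Gumbel limit
$$\mathbb P\Big\{\frac{n-1-s}2\log\frac{t_{1/\theta_n}}{1-\hat R_n^2(s,p)}\le u\Big\}\to\exp(-e^{-u}),\qquad u\in\mathbb R.\tag{2.1}$$

We write $\mathbb P_0$ for probability under $\boldsymbol\Sigma=\mathbf I_p$. When a set $S$ of size $s$ and a subset $K\subseteq S$ are given, we always write
$$k=|K|,\qquad J=S\setminus K,\qquad j=s-k,\qquad V_K=\frac{r_K-r_S}{1-r_S}.$$
Sums and maxima over $K$ run over the nonempty proper subsets of $S$.

## 3. Limit distributions of large spurious correlations

### 3.1. When the models act as independent tests

Put
$$\omega_n=\frac{t_1}{1-t_1}\,(p^{1/a}-1),\qquad \nu_n=s\sqrt{2(s-1)\omega_n/\pi}.$$
Both quantities depend only on $(n,p,s)$.

**Theorem 3.1.** *Let Conditions 2.1 and 2.2 hold.*

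(i) *If $\nu_n\to0$, the best subsets are asymptotically Poisson with index $1$. Conversely, $\hat P$ converges to the standard exponential law only if $\nu_n\to0$. For $s\ge2$, the condition $\nu_n\to0$ is equivalent to (1.1).*

(ii) *If $s\to\infty$ and $\nu_n\to\nu\in(0,\infty)$, the best subsets are asymptotically Poisson with index $e^{-\nu}$.*

(iii) *If $\nu_n\to\infty$, then $\hat P\to\infty$ in probability.*

**Remark 3.1.** Take $\boldsymbol\Sigma=\mathbf I_p$, $p=n^{\gamma+o(1)}$ with $\gamma>2$, and $s/n\to\alpha\in(0,1)$. Then $\nu_n\to0$ if $\alpha>1/\gamma$, and $\nu_n\to\infty$ if $\alpha<1/\gamma$. The transition therefore occurs already in polynomial dimension.

To interpret $\nu_n$, condition a given model to fit as well as the best one. Then $\nu_n$ approximates the expected number of its variables that contribute less than their best replacement would. The factor $e^{-\nu}$ is the chance that there is no such variable.

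### 3.2. All model sizes in ultra-high dimensions

Call $S$ *balanced* if $r_K\ge r_S^{k/s}$ for all $K\subseteq S$. This says that no submodel has a larger log-likelihood ratio per variable than $S$ itself. Put $\varrho=p^{-2/m}$ and
$$v_k=\frac{\varrho^k-\varrho^s}{1-\varrho^s},\qquad \theta_n=\mathbb P_0\big(V_K\ge v_k\text{ for all }K\subseteq S\big).\tag{3.1}$$
By Lemma 5.2, $\theta_n$ is the probability that $S$ is balanced given $r_S=\varrho^s$. It involves only $s$ covariates.

**Theorem 3.2.** *Let Conditions 2.1 and 2.2 hold, and let $\log p\ge\sqrt n\log^3n$. For every sequence $1\le s\le n-2$, the best subsets are asymptotically Poisson and (2.1) holds. The index is (3.1) if $s\log p\le4m\log n$, and it is $1$ otherwise.*

The index has a geometric form. Let $q_i\propto\varrho^{\,i}$ for $i\in[s]$, with $\sum_iq_i=1$. Let $\Pi$ be the permutohedron of $\mathbf q=(q_1,\dots,q_s)$, that is, the convex hull of all its rearrangements.

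**Proposition 3.1.** *Let the conditions of Theorem 3.2 hold, with $s\log p\le4m\log n$.*

(i) *If $s\sqrt n\log^{3/2}n=o(\log p)$, then*
$$\theta_n\sim\mathbb P(\mathbf w\in\Pi),\qquad \mathbf w\sim{\rm Dirichlet}(\tfrac12,\dots,\tfrac12).$$
*The extra condition is automatic when $\log p\ge n^{3/4}\log^2n$.*

(ii) *If $s$ is fixed and $\log p=o(n)$, then with $a_p=2\log p-\log\log p$,*
$$\mathbb P\Big\{-n\log(1-\hat R_n^2)-sa_p-2(s-1)\log\frac{2\log^2p}{n}\le u\Big\}\to\exp\Big(-\frac{s^{s-2}}{s!\,\pi^{s/2}}e^{-u/2}\Big).$$

For example, if $s=2$ and $\log p\sim bn$, the index tends to $(2/\pi)\arcsin(\tanh b)$. The factor $s^{s-2}$ in (ii) is the volume of the regular permutohedron.

**Remark 3.2.** The rate $\sqrt n$ in Theorem 3.2 is sharp up to logarithms. Let $s\ge2$ be fixed, $\boldsymbol\Sigma=\mathbf I_p$ and $L=o(\sqrt n)$. Split each centered column into its coordinate $Z_i$ along the response and the remainder $\mathbf W_i$. Then
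$$(1-r_S)/r_S=\mathbf Z_S^{\rm T}(\mathbf W_S^{\rm T}\mathbf W_S)^{-1}\mathbf Z_S .$$
Rank the columns by decreasing $Z_i^2$, and let $R$ be the largest rank in $S$. Union bounds give, uniformly in $S$,
$$\|\mathbf W_S^{\rm T}\mathbf W_S/m-\mathbf I\|=O_P\big(\sqrt{\log(2R)/m}\,\big),\qquad |\mathbf Z_S|^2\le sa_p-\log R+O_P(1).$$
Hence $-n\log\hat r$ equals the sum of the $s$ largest $Z_i^2$ up to $o_P(1)$. Its limit is the non-Gumbel law in Proposition 3.2 of Fan, Shao and Zhou (2018).

**Remark 3.3.** Our theorems do not identify the limit law when both $\log p<\sqrt n\log^3n$ and $\nu_n\to\infty$. There we show only that the Bonferroni $p$-value diverges. The proofs also use the Gaussian design throughout, whereas the earlier theory for small $s\log p$ allows sub-Gaussian designs.

## 4. Applications to spurious discoveries

Fix a level $\alpha$ and put $x_\alpha=-\log(1-\alpha)$. Whenever the best subsets are asymptotically Poisson with index $\theta_n$,
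$$\mathbb P\big\{\hat R_n^2(s,p)\ge1-t_{x_\alpha/\theta_n}\big\}\to\alpha .$$
This gives an asymptotically exact benchmark for any fit that uses $s$ covariates. In Theorem 3.1(i) and (ii) it is a single beta quantile. It needs neither an estimate of $\boldsymbol\Sigma$ nor a best subset computation, whereas a bootstrap must solve one such problem per replicate.

The theorems also measure the cost of the Bonferroni rule $\hat P\le\alpha$. Under (1.1) its size tends to $1-e^{-\alpha}$, as it would for independent tests. When $\nu_n\to\infty$ its size tends to zero.

For the dimensions of the gene expression example, $s\log p\approx269$ and $(n-1)\log s\approx286$. One finds $t_1\approx6.6\times10^{-4}$ and $\nu_n\approx1.6$. These dimensions thus fall in the critical window. For independent Gaussian covariates, the limit formula suggests a spurious correlation near $0.9997$.

## 5. Proofs

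Section 5.1 collects the tools, and Section 5.2 proves a Poisson criterion used for both theorems. Throughout, $n$ is large. The positive constants $C,c$ do not depend on $(n,p,s)$ and may change between occurrences. We pass to subsequences freely.

### 5.1. Technical lemmas

Centering projects the data onto a space of dimension $m$. The columns become standard Gaussian vectors $\mathbf x_1,\dots,\mathbf x_p\in\mathbb R^m$ with ${\rm Cov}(\mathbf x_i,\mathbf x_l)=\sigma_{il}\mathbf I_m$. By rotation invariance, we may take the normalized response $\mathbf y$ to be uniform on the sphere. Conditioning on $\mathbf y$ does not change the joint law of the $r_K$.

Let $\mathbb X_K$ be the matrix of columns in $K$, and let $P_K$ be the projection onto their span. Then $r_K=|P_K^\perp\mathbf y|^2\sim{\rm Beta}((m-k)/2,k/2)$ for every nonsingular $\boldsymbol\Sigma$.

We use the following bound [Davidson and Szarek (2001), Theorem II.13]. With probability at least $1-2e^{-u^2/2}$, all singular values of a standard Gaussian $d\times i$ matrix, $i\le d$, are within $\sqrt i+u$ of $\sqrt d$.

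**Lemma 5.1.** (a) *Let $Y\sim{\rm Beta}(j/2,k/2)$ for positive integers $j,k$, and put $d=j+k$. For $v>0$ and $u\in\mathbb R$,*
$$\mathbb P(Y\le v)\le\min\{(ed/j)^{j/2},(ed/k)^{k/2}\}\,v^{j/2},\tag{5.1}$$
$$\mathbb P(Y\le e^{-2u/j})\le C^k(1+u_+/k)^{(k-1)/2}e^{-u}.\tag{5.2}$$
*If $k=1$, the last probability is at least $\mathbb P(\chi_1^2\ge2u)$.*

(b) *For $s\ge2$, the ratio $F(t)/t^a$ is nonincreasing, and*
$$(em/s)^{-s/2}\,x\Big/\binom ps\le t_x^a\le x\Big/\binom ps.\tag{5.3}$$

(c) *If $a\log(1/t)/s\to\infty$, then $F(te^{-u/a})=F(t)e^{-u(1+o(1))}$ uniformly in $u\ge0$.*

*Proof.* For $v\le j/d$, Lemma 2.2 of Dasgupta and Gupta (2003) gives $\mathbb P(Y\le v)\le(dv/j)^{j/2}\{d(1-v)/k\}^{k/2}$. This implies (5.1), which is trivial for larger $v$.

The density of $-(j/2)\log Y$ is proportional to $e^{-u}(1-e^{-2u/j})^{k/2-1}$, and its ratio to the ${\rm Gamma}(k/2)$ density is monotone. So this variable is stochastically below ${\rm Gamma}(k/2)$ for $k\ge2$. For $k=1$ it lies between ${\rm Gamma}(1/2)$ and ${\rm Gamma}(1)$. Integrating the gamma density gives the rest of (a).

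The ratio in (b) is proportional to $\int_0^1v^{a-1}(1-tv)^{s/2-1}dv$ for $t\le1$. Hence it is nonincreasing and $F(t)\ge t^a$ there. Together with (5.1), this gives (5.3).

Finally, the density of $-a\log r_S$ has logarithmic derivative $-1+O(s/u)$ at $u$, which proves (c). ∎

**Lemma 5.2.** *Under $\mathbb P_0$, write $\mathbf u=P_S\mathbf y/|P_S\mathbf y|=\mathbb X_S\boldsymbol\beta$. Put $w_i=\beta_i^2/|\boldsymbol\beta|^2$ and $w_J=\sum_{i\in J}w_i$.*

(a) *The variable $r_S$ is independent of $(\mathbb X_S,\mathbf u)$. Given $\mathbb X_S$, the vector $\mathbf u$ is uniform on the unit sphere of the span. Moreover, $V_K=|P_K^\perp\mathbf u|^2\sim{\rm Beta}(j/2,k/2)$.*

(b) *Given $(\mathbf y,\mathbb X_K)$, the ratio $r_S/r_K$ has distribution function $F_j$. The family $(V_{K\cup I}/V_K)_{I\subseteq J}$ is independent of $(\mathbf y,\mathbb X_K,r_S)$. It is distributed as the family $(V_I)$ for $j$ columns in dimension $2a+j$.*

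(c) *The vector $\mathbf w$ is ${\rm Dirichlet}(\frac12,\dots,\frac12)$. If $s\le m/2$ and $j_0$ is fixed, then $\max_{j\le j_0}|V_K/w_J-1|\to0$ in probability.*

*Proof.* Part (a) follows from the uniformity of $\mathbf y$. For (b), project $\mathbf y$ and $\mathbb X_J$ by $P_K^\perp$ and apply (a).

The law of $\mathbb X_S$ is invariant under right multiplication by orthogonal matrices. Hence $\boldsymbol\beta/|\boldsymbol\beta|$ is uniform. Also $|\boldsymbol\beta|^{-2}$ is distributed as $1/\{(\mathbb X_S^{\rm T}\mathbb X_S)^{-1}\}_{11}\sim\chi^2_{m-s+1}$. Now
$$V_K/w_J=|\boldsymbol\beta|^2\,|P_K^\perp\mathbb X_J\boldsymbol\beta_J|^2/|\boldsymbol\beta_J|^2 .$$
The squared singular values of $P_K^\perp\mathbb X_J$ are $(1+o_P(1))(m-s)$, uniformly over the polynomially many sets $J$ with $j\le j_0$. ∎

For $t=t_x$, define $H_K=\binom pjF_j(t/r_K)$. Under $\mathbb P_0$ it bounds the conditional expected number of completions of $K$ to a model with residual at most $t$. Since $F_j\le F$, Lemma 5.1 gives
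$$H_K\le x(2s/p)^kr_K^{-a}\qquad\text{and}\qquad H_K\le(pm)^j(t/r_K)^a.\tag{5.4}$$

The next inequality is a case of Theorem 1(i) in Chen, Dafnis and Paouris (2015). For two vectors it is Gaussian hypercontractivity.

**Lemma 5.3.** *Let $\mathbf g_1,\dots,\mathbf g_d$ be standard Gaussian vectors that are jointly Gaussian, with joint covariance at most $\lambda\mathbf I$. Then for nonnegative $f_i$,*
$$\mathbb E\prod_if_i(\mathbf g_i)\le\prod_i\{\mathbb Ef_i(\mathbf g_i)^\lambda\}^{1/\lambda}.$$

**Lemma 5.4.** *With probability tending to one, every $K\subseteq[p]$ with $|K|<s$ admits some $i\notin K$ such that*
$$r_{K\cup\{i\}}/r_K\le\big(e\lambda_{\max}(\boldsymbol\Sigma)m^{3/2}L^2/p\big)^{2/m}\le p^{-1/(4m)}.$$

*Proof.* Define $\rho$ by $\rho^m=\lambda_{\max}(\boldsymbol\Sigma)m^{3/2}L^2/p$. A fixed unit vector is within distance $\rho$ of the line $\mathbb R\mathbf x_i$ with probability at least $c\rho^m/\sqrt m$. By Lemma 5.3, it is farther than $\rho$ from all $p$ lines with probability at most $\exp(-cmL^2)$.

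The sphere has a $(\rho/m)$-net of size at most $(3m/\rho)^m\le(3m)^mp$. So with probability tending to one, every unit vector is within $\rho(1+1/m)$ of one of the lines. Apply this to the normalized residual of $K$. The second inequality follows from Condition 2.2. ∎

### 5.2. A Poisson criterion

Below, an *event* $B$ is a condition on $(r_K)_{K\subseteq S}$ that is symmetric in the elements of $S$. We write $B_S$ for its occurrence at $S$.

**Lemma 5.5.** *Let Conditions 2.1 and 2.2 hold, and let $\binom psF(t)\le p^{1/4}$.*

(a) *For every event $B\subseteq\{r_S\le t\}$,*
$$\sum_S\mathbb P(B_S)=(1+o(1))\binom ps\mathbb P_0(B)+o(1).$$

(b) *Let $A\subseteq\{r_S\le t\}$ satisfy $\binom ps\mathbb P_0(A)\to\lambda\in(0,\infty)$, and put $h_K=\binom pj\mathbb P_0(A\mid\mathbf y,\mathbb X_K)$. Suppose that $\sum_Kh_K\le\epsilon_n$ on $A$, where $\epsilon_n\to0$. Then $W=\sum_SI(A_S)$ converges in law to ${\rm Poisson}(\lambda)$. With probability tending to one, the sets it counts are pairwise disjoint.*

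*Proof.* Fix $\mathbf y$. For $|K|=k$, put $g_K=\mathbb P_0(A\mid\mathbb X_K)$ and
$$e_k=\mathbb E_0g_K^2,\qquad n_k=\binom ps\binom sk\binom p{s-k},\qquad M_k=n_ke_k .$$
Then $M_0\to\lambda^2$ and $M_s\to\lambda$. Since $e_k=\mathbb E_0\{I(A)g_K\}$,
$$\sum_{k=1}^{s-1}M_k=\binom ps\mathbb E_0\Big\{I(A)\sum_Kh_K\Big\}\to0.\tag{5.5}$$

For independent columns, Theorem 1 of Arratia, Goldstein and Gordon (1989) applies. It bounds the total variation distance between $W$ and the Poisson law with the same mean by $2(b_1+b_2)$, where
$$b_1=\sum_{S\cap S'\ne\emptyset}\mathbb P(A_S)\mathbb P(A_{S'}),\qquad b_2=\sum_{S\cap S'\neq\emptyset,\ S\ne S'}\mathbb P(A_S\cap A_{S'}).$$
Under Condition 2.2(i) we have $b_1\le Cs^2/p$, and $b_2\to0$ by (5.5). From now on assume Condition 2.2(ii).

**Step 1: Removing small correlations.** Call $i$ and $l$ neighbors if $|\sigma_{il}|>n^{-4}$, so that each index is its own neighbor. Since $\sum_l\sigma_{il}^2\le\lambda_{\max}(\boldsymbol\Sigma)$, an index has at most $D=n^{8+C_0}$ neighbors.

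Call $S$ *regular* if no two of its elements have a common neighbor. The proportion of irregular sets is at most $s^2D^2/p\le p^{-1/3}$. They contribute $o(1)$ to $\sum_S\mathbb P(r_S\le t)$, and we discard them. Between two regular sets, the neighbor relation is a partial matching.

Let $\boldsymbol\Gamma$ be the correlation matrix of the distinct columns in one or two regular sets. Form $\boldsymbol\Gamma_0$ by keeping only the diagonal and the matched entries. Then $\boldsymbol\Gamma_0\succeq c_0\mathbf I$, so $(1-\eta)\boldsymbol\Gamma_0\preceq\boldsymbol\Gamma\preceq(1+\eta)\boldsymbol\Gamma_0$ with $\eta=O(n^{-3})$.

There are at most $2sm$ Gaussian entries. Their density under $\boldsymbol\Gamma$ is therefore at most $1+O(1/n)$ times their density under $(1+\eta)\boldsymbol\Gamma_0$. The corresponding lower bound holds with $(1-\eta)\boldsymbol\Gamma_0$. Our events are scale invariant, so replacing $\boldsymbol\Gamma$ by $\boldsymbol\Gamma_0$ changes their probabilities by a factor $1+O(1/n)$. This proves (a).

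**Step 2: Matched pairs.** Suppose that $S$ and $S'$ share $k$ columns and have $i\ge1$ further matched pairs. Each matched correlation is at most $1-c_0$ in absolute value. Work under $\boldsymbol\Gamma_0$, integrate out the unmatched columns, and condition on the shared ones.

By Lemma 5.3, the conditional probability of $A_S\cap A_{S'}$ is at most $\|g\|_{2-c_0}^2$. Here $g$ is the probability of $A$ given $k+i$ columns, and the norm is taken over the $i$ matched columns. Put $\phi=c_0/(2-c_0)$. Then $\|g\|_{2-c_0}\le\|g\|_1^\phi\|g\|_2^{1-\phi}$, and Hölder's inequality over the shared columns gives
$$\mathbb P(A_S\cap A_{S'})\le2\,e_k^\phi e_{k+i}^{1-\phi}.$$

There are at most $n_{k+i}(sD)^i$ such pairs, and $n_{k+i}\le n_k(2s^2/p)^i$. Their total contribution is therefore at most
$$2\sum_{i\ge1}\{sD(2s^2/p)^\phi\}^i\sum_kM_k^\phi M_{k+i}^{1-\phi}\to0,\tag{5.6}$$
because $\sum_kM_k=O(1)$ and $sD(2s^2/p)^\phi\le2n^{11+C_0}p^{-c_0/2}\to0$.

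**Step 3: Conditional independence.** Write $\mathbb X=\mathbb X^0+\sqrt{c_0}\,\mathbb Z$, where $\mathbb Z$ is standard Gaussian and independent of $\mathbb X^0$. Given $\mathbb X^0$, the columns are independent, so the Chen–Stein bound applies conditionally. By (5.5) and (5.6), $\mathbb Eb_2\to0$. This also proves disjointness.

Let $\mathbb X'$ be obtained by resampling $\mathbb Z$, and let $A'_S$ be the corresponding events. The correlation between $\mathbf x_i$ and $\mathbf x_i'$ is $1-c_0$. Hence Steps 1 and 2 apply to $A_S\cap A'_{S'}$, with $k=0$.

Pairs with a nonempty matching thus contribute $o(1)$ to $\sum_{S,S'}\mathbb P(A_S\cap A'_{S'})$, which shows that $\mathbb Eb_1\to0$. The other pairs contribute at most $\lambda^2+o(1)$. The full sum is the second moment of $\mathbb E(W\mid\mathbb X^0)$, whose mean tends to $\lambda$. So $\mathbb E(W\mid\mathbb X^0)\to\lambda$ in probability, and (b) follows. ∎

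### 5.3. Proof of Theorem 3.1

For $s=1$ we have $\nu_n=0$, and Lemma 5.5 applies to $A=\{r_S\le t_x\}$. Let $s\ge2$, fix $x>0$, and put $t=t_x$ and $\mathbb Q=\mathbb P_0(\,\cdot\mid r_S\le t)$. By Lemma 5.2, the joint law of $(V_K)$ and $\mathbf w$ is the same under $\mathbb Q$ as under $\mathbb P_0$.

**Step 1: Scales.** Fix $\epsilon\in(0,1/4)$ with $(1-\epsilon)(1+\epsilon_0)>1$. Put
$$\ell=\log\frac p{16(1\vee x)s},\qquad \mu=\frac{s\ell}{2a},\qquad \vartheta=1\wedge\frac{2(1-\epsilon)a}s,\qquad \bar\mu=\vartheta\mu .$$
Then $\ell\ge L/2$ and $L/a\le4\mu/(s\vee3)$. By (5.3), $t\vee t_1\le e^{-2\mu}$. Therefore
$$\nu_n^2\le Cs^2(1+\mu)e^{-2\mu+L/a}.\tag{5.7}$$

If $\vartheta<1$, then $s\ge m/3$ and $\mu\ge\bar\mu=(1-\epsilon)\ell\ge(1+c)\log n$. In this case both $\nu_n\to0$ and (1.1) hold.

If $\vartheta=1$, then $s\le m/2$. For each fixed $x'>0$, (5.3) gives $t_{x'}\asymp e^{-2\mu}$ and $\log(1/t_{x'})\asymp\mu$. Hence
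$$\frac{t_{x'}}{1-t_{x'}}\asymp\frac{e^{-2\mu}}{1\wedge\mu},\qquad \nu_n^2\ge cs^2(1+\mu)e^{-2\mu},\tag{5.8}$$
with constants that do not depend on $x'$ once $n$ is large. Also, the fraction in (1.1) equals $\mu-\log s+O(1)$.

From (5.7) and the discussion of the case $\vartheta<1$,
$$\liminf\nu_n>0\quad\Longrightarrow\quad\vartheta=1\ \text{ and }\ L/a\le C(\log s)/s.\tag{5.9}$$
Together, (5.7)–(5.9) show that when $\vartheta=1$, we have $\nu_n\to0$ if and only if $s^2(1+\mu)e^{-2\mu}\to0$. The latter is equivalent to (1.1).

In Steps 2–4 we assume that $\nu_n=O(1)$ and $\nu_n=o(s)$. This covers the direct part of (i) and part (ii). By the above, $\bar\mu\to\infty$ and
$$\delta_n:=s\sqrt{\bar\mu}e^{-\bar\mu}+1/\bar\mu\le C\nu_n+o(1).$$
We claim that
$$\frac si\sqrt{\bar\mu}\,e^{-\bar\mu(1-i/s)}\le C\delta_ni^{-1/3},\qquad1\le i\le s/2.\tag{5.10}$$
Splitting at $i=s/\log s$ shows that $s^{1.2i/s}\le Ci^{2/3}$. This proves (5.10) if $\bar\mu\le1.2\log s$. Otherwise use $e^{-\bar\mu(1-i/s)}\le s^{-1+i/s}e^{-\bar\mu/12}$.

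**Step 2: Small overlaps.** Let $k\le s/2$. By (5.4),
$$H_K\le8^{-k}e^{-k\ell}r_K^{-a}\le e^{-k\ell}V_K^{-a}.$$
So (5.2) gives, for $0<\eta\le1$,
$$\mathbb Q(H_K\ge\eta)\le C^k(1+\mu)^{(k-1)/2}e^{-\mu kj/s}\eta^{-j/(2a)}.$$
A probability is at most its $\vartheta$th power. Moreover $(1+\mu)^\vartheta\le1+\bar\mu$ and $\vartheta j/(2a)\le1-\epsilon$. Integrating over $\eta$ and using (5.10), we obtain
$$\binom sk\mathbb E_{\mathbb Q}(H_K\wedge1)\le\bar\mu^{-1/2}\Big\{C\frac sk\sqrt{\bar\mu}\,e^{-\bar\mu(1-k/s)}\Big\}^k\le\bar\mu^{-1/2}(Ck^{-1/3})^k .$$
Hence $\sum_{K:k\le s/2}H_K\to0$ in $\mathbb Q$-probability.

**Step 3: Large overlaps.** Let $j<s/2$ and $\eta_j=n^{-2}\binom sj^{-1}$. The terms with $H_K<\eta_j$ sum to at most $1/n$. By Lemma 5.1(c), we may assume that $r_S\ge tp^{-1/a}$.

If $H_K\ge\eta_j$, the two bounds in (5.4) give
$$r_K\le(n^22^{-s/2})^{1/a}e^{-2\mu k/s}\le Ce^{-2\mu k/s},\qquad a\log(r_K/r_S)\le CjL.$$
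Since $r_S\le1/2$, it follows that
$$V_K\le2r_K\log(r_K/r_S)\le C(j/s)\mu e^{-2\mu(1-j/s)}.$$
The right side decreases in $\mu\ge1$, so we may replace $\mu$ by $\bar\mu$. By (5.1) and (5.10), the probability that this inequality holds for some $K$ of size $s-j$ is at most
$$(C\delta_nj^{-1/3})^j.\tag{5.11}$$

If $\nu_n\to0$, then $\delta_n\to0$, and hence $\sum_KH_K\to0$ in $\mathbb Q$-probability. For some $\epsilon_n\to0$, the event
$$A=\Big\{r_S\le t,\ \sum_KH_K\le\epsilon_n\Big\}\tag{5.12}$$
then has $\mathbb Q(A)\to1$. Since $h_K\le H_K$, Lemma 5.5(b) applies with $\lambda=x$. Lemma 5.5(a) shows that $N(x)=W$ with probability tending to one. This proves the direct part of (i).

**Step 4: The critical window.** Let $s\to\infty$ and $\nu_n\to\nu\in(0,\infty)$. By (5.9), $L/a\to0$ and $\omega_n\sim t_1L/a$. Write $w_i=g_i^2/|\mathbf g|^2$ with $\mathbf g$ standard Gaussian. For fixed $b>0$, the number of $i$ with $w_i\le b\omega_n$ then converges to ${\rm Poisson}(\nu\sqrt b)$.

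We have $r_K/r_S=1+V_K(1-r_S)/r_S$. Hence Lemmas 5.1(c) and 5.2(c) give, uniformly in $j\le j_0$,
$$a\log\frac{r_K}t=a\log\Big\{1+(1+o_{\mathbb Q}(1))\frac La\,\frac{w_J}{\omega_n}\Big\}+O_{\mathbb Q}(1).\tag{5.13}$$

Fix $\eta\in(0,1/2)$ and consider the event $\min_iw_i\ge(1+3\eta)\omega_n$. On it, outside a set of vanishing probability, the terms with $j\le j_0$ are of two kinds.

- If $w_J>4j\omega_n$, then $a\log(r_K/t)\ge3jL$, and $H_K\le p^{-j}$ by (5.4). These terms sum to $o(1)$.
- There are $O_{\mathbb Q}(1)$ remaining sets. They satisfy $a\log(r_K/t)\ge(1+2\eta)jL$, so $H_K\le p^{-\eta}$ by (5.2).

Combine this with Step 2 and (5.11), and let $j_0\to\infty$ and $\eta\to0$. We obtain $\epsilon_n\to0$ for which the event (5.12) satisfies $\liminf\mathbb Q(A)\ge e^{-\nu}$.

For the other direction, put $t^*=tp^{(1-\eta)/a}$. At $v\le1/2$, the ${\rm Beta}(a+\frac12,\frac{s-1}2)$ density is at most $C\sqrt v$ times the ${\rm Beta}(a,\frac s2)$ density. So the expected number of sets $K\subseteq[p]$ of size $s-1$ with $r_K\le t^*$ is at most
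$$C\frac sp\binom ps\sqrt{t^*}F(t^*)\le Cxs\sqrt{t^*}\,p^{-\eta}\to0 .$$
Here we used Lemma 5.1(b) and $s\sqrt{t^*}\le Cse^{-\mu}=O(1)$. Thus, with probability tending to one, every set counted by $N(x)$ satisfies
$$A^+=\{r_S\le t,\ r_K>t^*\text{ whenever }k=s-1\}.$$

By (5.13), $\mathbb Q(A^+)\to\exp(-\nu\sqrt{1-\eta})$. Also $A\subseteq A^+$, since $k=s-1$ and $r_K\le t^*$ imply $H_K\ge p\,\mathbb P\{\chi_1^2\ge2(1-\eta)L\}\to\infty$.

Letting $\eta\to0$ gives $\mathbb Q(A)\to e^{-\nu}$. Lemma 5.5(a), applied to $A^+\setminus A$, then gives $\mathbb P\{N(x)\ne W\}\to0$. Lemma 5.5(b) with $\lambda=xe^{-\nu}$ proves (ii).

**Step 5: The converse.** Suppose that $\liminf\nu_n>0$. On the event of Lemma 5.4, the best subset satisfies $r_K\ge p^{1/(4m)}r_S$ whenever $k=s-1$. It follows that
$$V_K\ge\frac{r_S}{1-r_S}\,\frac L{4m}.$$
Under $\mathbb Q$ we have $r_S=t_{xU}$ with $U$ uniform on $(0,1)$. By (5.8) and (5.9), the last bound is at least $c\omega_n$ with $\mathbb Q$-probability tending to one. The constant can be chosen uniformly for $x\le1$. Lemmas 5.5(a) and 5.2(c) now yield
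$$\mathbb P(\hat P\le x)\le x\,\mathbb P_0\Big(\min_iw_i\ge c\omega_n\Big)+o(1).$$

If $\nu_n\to\infty$, then $s\to\infty$ by (5.7), and the right side tends to zero. This proves (iii).

If $s$ is bounded, the right side is at most $(1-c)x+o(1)$ for $x\le1$. For small $x$ this rules out the limit $1-e^{-x}$. If $s\to\infty$, that limit is ruled out by (ii) and (iii). This completes the proof of (i). ∎

### 5.4. The probability of being balanced

If $s=1$ or $sL>4m\log n$, Theorem 3.2 follows from Theorem 3.1(i). So assume that $s\ge2$, $sL\le4m\log n$ and $L\ge\sqrt n\log^3n$. Put
$$\kappa=2sL/m,\qquad\bar\kappa=\kappa\wedge1,\qquad\bar s=s/\bar\kappa,\qquad z=\frac{\bar s\log^2n}m,\qquad z_1=C_1s\sqrt{\frac{\log n}m},$$
where $C_1$ is a large constant. Then $\varrho^s=e^{-\kappa}$, and
$$\kappa\le8\log n,\qquad \bar\kappa\ge n^{-1/2}\log^3n,\qquad \bar s\le4\sqrt n/\log^2n.$$
Consequently,
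$$\bar sz\to0,\qquad z=o(z_1),\qquad(1+\kappa)z_1=o(\bar\kappa),\qquad s\log n=o(mz_1/\bar s).\tag{5.14}$$

We measure the distance to the barriers on the log-odds scale. Define
$$\Omega_K=\log\frac{1-V_K}{V_K},\qquad\Omega_K^0=\log\frac{w_K}{w_J},\qquad\Phi_k(\kappa)=\log\frac{\int_0^{k/s}e^{-\kappa v}dv}{\int_{k/s}^1e^{-\kappa v}dv}=\log\frac{1-v_k}{v_k},$$
and
$$\Xi=\max_K\{\Omega_K-\Phi_k(\kappa)\},\qquad \Xi^0=\max_K\{\Omega^0_K-\Phi_k(\kappa)\}.$$
Note that $1-v_k=q_1+\dots+q_k$.

Under the density proportional to $e^{-\kappa v}$ on $[0,1]$, we have $\Phi_k'(\kappa)=\mathbb E(v\mid v>k/s)-\mathbb E(v\mid v<k/s)$. This lies in $[0,1]$, and it exceeds $1/6$ for $\kappa\le1$. Hence
$$|\Phi_k(\kappa')-\Phi_k(\kappa)|\le|\kappa'-\kappa|,\qquad\Phi_k(\kappa)\ge\log(k/j)+\bar\kappa/6.\tag{5.15}$$

The next lemma shows that at a nearly tight barrier, the coefficients in $K$ are substantially larger than those in $J$.

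**Lemma 5.6.** *Let $0\le\delta\le1$ and $\Xi^0\le\delta$. Then $\log(\max_iw_i/\min_iw_i)\le\kappa+2\delta$. If also $\Omega_K^0\ge\Phi_k(\kappa)-\delta$, then*
$$\Delta_K:=\sum_{i\in K}\frac{w_i}{w_K}\log w_i-\sum_{i\in J}\frac{w_i}{w_J}\log w_i\ge\frac{\bar\kappa}{22}-\delta(5+2\kappa).$$

*Proof.* Since $\Xi^0\le\delta$, every $w_i$ is at most $e^\delta q_1$. Also, any $l$ coordinates of $\mathbf w$ sum to at least $e^{-\delta}$ times the sum of the $l$ smallest $q_i$. This gives the first assertion.

The second hypothesis gives $w_K\ge e^{-\delta}(1-v_k)$ and $w_J\le e^\delta v_k$. By Jensen's inequality and the inequality of the means, the first sum in $\Delta_K$ is at least
$$\log(w_K/k)\ge\log q_k+\frac{\kappa(k-1)}{2s}-\delta .$$

For the second sum, put $b=e^{1+\delta}q_1$. The function $v\log(b/v)$ is increasing and concave on $[0,e^\delta q_1]$. The lower bounds on partial sums therefore give, by the Tomić–Weyl inequality [Marshall, Olkin and Arnold (2011), 4.B.2],
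$$\sum_{i\in J}w_i\log(b/w_i)\ge e^{-\delta}\sum_{i>k}q_i\log(b/q_i).$$
Divide by $w_J\le e^\delta v_k$ and use $\log(b/q_i)\le2+\kappa$. The second sum in $\Delta_K$ is then at most
$$\sum_{i>k}\frac{q_i}{v_k}\log q_i+2\delta(2+\kappa)=\log q_k-\frac\kappa s\,\mathbb EY+2\delta(2+\kappa),$$
where $\mathbb P(Y=l)\propto e^{-\kappa l/s}$ on $\{1,\dots,j\}$.

We have $\mathbb EY\ge\min(j,s/\kappa)/(4e)$. This is trivial if $s<\kappa$. Otherwise every atom of $Y$ is at most $e/\min(j,\lfloor s/\kappa\rfloor)$, which implies it. Since $(k-1)+j\ge s/2$, the lemma follows. ∎

For $s/2\le i\le s$, let $\theta^{(i)}(\delta)=\mathbb P_0(\Xi\le\delta)$, computed for $i$ columns in dimension $2a+i$ with the same $\varrho$. Thus $\theta_n=\theta^{(s)}(0)$. We set $\theta^{(1)}\equiv1$.

**Lemma 5.7.** *Uniformly in $s/2\le i\le s$:*

(a) $\theta^{(i)}(-z_1)\ge n^{-s}$;

(b) $\theta^{(i)}(\delta)\le(1+o(1))e^{C\bar s\delta}\theta^{(i)}(-\delta)$ *for $0\le\delta\le z_1$;*

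(c) $\theta^{(i)}(0)\le n^6\theta^{(i+1)}(0)$ *for $i<s$.*

*Proof.* We prove (a) and (b) for $i=s$. For other $i$, the parameters change by bounded factors only.

**Step 1: Comparison with orthogonal columns.** Let $\mathbf G=\mathbb X_S^{\rm T}\mathbb X_S/m$ and $\zeta=C\sqrt{s\log n/m}$. For large $C$, the event $\mathcal G=\{\|\mathbf G-\mathbf I\|\le\zeta\}$ fails with probability at most $n^{-3s}$.

On $\mathcal G$, identify $\mathbb X_S/\sqrt m$ isometrically with $\mathbf G^{1/2}$. Then $P_K$ is within $C\zeta$ of the coordinate projection onto $K$, and $P_K^\perp\mathbf G^{1/2}\boldsymbol\beta_K=\mathbf 0$. Therefore
$$\Omega_K=\log\frac{|\boldsymbol\beta_K+\mathbf R\boldsymbol\beta|^2}{|\boldsymbol\beta_J+\mathbf R'\boldsymbol\beta_J|^2},\qquad\|\mathbf R\|+\|\mathbf R'\|\le C\zeta,\tag{5.16}$$
where the matrices depend only on $\mathbf G$ and $K$. Thus $e^{\Omega_K/2}=(1+O(\zeta))e^{\Omega_K^0/2}+O(\zeta)$. Since $\Phi_k\ge-\log s$, a large enough $C_1$ ensures that
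$$|\Omega_K-\Omega_K^0|\le z_1\quad\text{whenever}\quad\Omega_K\vee\Omega_K^0\ge\Phi_k(\kappa)-1.\tag{5.17}$$

Write $w_l=g_l^2/|\mathbf g|^2$. With probability at least $(c\bar\kappa)^s\ge2n^{-s}$, all $g_l^2$ lie in $[1,e^{\bar\kappa/12}]$. Then $\Xi^0\le-\bar\kappa/12$ by (5.15). Together with (5.14) and (5.17), this proves (a).

**Step 2: The flow.** Fix $\mathbb X_S$ in $\mathcal G$. Move the direction of $\boldsymbol\beta$ along
$$\beta_l(\tau)\propto{\rm sign}(\beta_l)\,|\beta_l|^{\exp(-\tau)},\qquad\tau\ge0 .$$
Up to a multiple of $\boldsymbol\beta$, its velocity is $-\mathbf D\boldsymbol\beta/2$, where $\mathbf D={\rm diag}\{\log(w_l/\min_iw_i)\}$. Suppose that initially $\Xi\le\delta\le z_1$. Then $\|\mathbf D\|\le2\kappa$ by (5.17) and Lemma 5.6, and this norm decreases along the flow.

Consider a time at which $|\Xi|\le z_1$, and a set $K$ attaining the maximum. By (5.17), Lemma 5.6 applies with $2z_1$ in place of $\delta$, and $w_K\ge c/s$. Differentiating (5.16) gives
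$$\frac{d\Omega_K}{d\tau}=-\Delta_K+O(\kappa z_1)\le-\bar\kappa/30 .$$
So at time $\tau=60\delta/\bar\kappa$, the flow maps $\{\Xi\le\delta\}$ injectively into $\{\Xi\le-\delta\}$.

On each orthant, use the coordinates $\xi_l=\log(w_l/w_s)$, $l<s$. The flow is then the dilation $\boldsymbol\xi\mapsto e^{-\tau}\boldsymbol\xi$, with Jacobian $e^{-(s-1)\tau}$. Given $\mathbb X_S$, the direction of $\boldsymbol\beta$ is that of a $N(\mathbf 0,\mathbf G^{-1})$ vector. Hence the conditional density of $\boldsymbol\xi$ is proportional to
$$\prod_lw_l^{1/2}\cdot\big(\boldsymbol\beta^{\rm T}\mathbf G\boldsymbol\beta/|\boldsymbol\beta|^2\big)^{-s/2}.$$
The first factor is log-concave in $\boldsymbol\xi$ and maximal at $\mathbf 0$, so it does not decrease along the flow. The logarithm of the second changes at rate $O(s\zeta\kappa)=O(s)$. Therefore
$$\mathbb P_0(\Xi\le-\delta,\ \mathcal G)\ge e^{-C\bar s\delta}\,\mathbb P_0(\Xi\le\delta,\ \mathcal G).$$
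By (a), the probability of $\mathcal G^{\rm c}$ is negligible in comparison. This proves (b).

**Step 3: Adding a column.** Consider $i+1$ columns $\mathbf x_0,\dots,\mathbf x_i$. In this step, $v_k$ denotes the barriers of that model. For $l\ge1$, split $\mathbf x_l$ into its coordinate $U_l$ along $\mathbf x_0$ and the remainder $\mathbf x_l'$. The columns $\mathbf x_l'$ form the $i$-column model, with $V_I'=V_{I\cup\{0\}}/V_{\{0\}}$ and barriers $v_{k+1}/v_1$.

Consider three independent events:

- the $i$-column model satisfies $\Xi\le0$ and $\mathcal G$;
- $\max_l|U_l|\le\log n$;
- $v_1\le V_{\{0\}}\le v_1(1+1/n)$.

We have $V_{\{0\}}\sim{\rm Beta}(i/2,1/2)$ and $\varrho i/(i+1)\le v_1\le1-1/s$. So the third event has probability at least $cv_1^{i/2}/n\ge cn^{-5}$. By (a), the intersection has probability at least $n^{-6}\theta^{(i)}(0)$.

On the intersection, every set containing $0$ respects its barrier. Now let $0\notin I$ and $|I|=k$. Use $\sqrt{1-V_I}=\max_{\mathbf b}\langle\mathbf u,\mathbb X_I\mathbf b\rangle/|\mathbb X_I\mathbf b|$ and $|\mathbb X_I\mathbf b|\ge|\mathbb X'_I\mathbf b|\ge\sqrt m|\mathbf b|/2$. This gives
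$$\sqrt{1-V_I}\le\sqrt{V_{\{0\}}(1-V'_I)}+2\log n\sqrt{k(1-v_1)/m}.$$
We have $v_1-v_{k+1}=\varrho(1-v_k)$ and $k(1-v_1)\le(1+\kappa)(1-v_k)$. Hence
$$\sqrt{\frac{1-V_I}{1-v_k}}\le\sqrt{\varrho(1+1/n)}+2\log n\sqrt{(1+\kappa)/m}\le1,$$
because $1-\sqrt\varrho\ge cn^{-1/2}\log^3n$. All barriers are therefore respected, which proves (c). ∎

### 5.5. Proof of Theorem 3.2

Fix $x>0$. Put $t=t_{x/\theta_n}$ and $t'=tn^{-1/a}$. By Lemma 5.7(a), $x/\theta_n\le xn^s\le p^{1/4}$, so Lemma 5.5 is available. Define
$$A=\{t'\le r_S\le t,\ \Xi\le-z\},\qquad A^+=\{r_S\le t,\ \Xi\le z\}.$$
Under $\mathbb P_0$, the variables $r_S$ and $\Xi$ are independent. Lemma 5.1(c) gives $F(t')\le n^{-1/2}F(t)$. Since $\bar sz\to0$, Lemma 5.7(b) yields
$$\binom ps\mathbb P_0(A)\to x,\qquad\binom ps\mathbb P_0(A^+)\to x.\tag{5.18}$$

**Step 1: From log-odds to log-likelihood.** Suppose that $t'\wedge t_{1/n}\le r_S\le t$. By (5.3),
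$$a\log(1/r_S)=sL+O(s\log n).\tag{5.19}$$
Thus $\kappa':=\log(1/r_S)=\kappa+O(s\log n/m)$. Put
$$T_K=a\log(r_K/r_S^{k/s}),\qquad\chi_K=\Phi_k(\kappa)-\Omega_K,\qquad\chi'_K=\Phi_k(\kappa')-\Omega_K .$$
By (5.15), $\chi_K'=\chi_K+o(z)$.

For fixed $r_S$, the variable $T_K$ is an increasing function of $\chi_K'$ that vanishes at zero. Its derivative is $a(1-r_S)V_K(1-V_K)/r_K$. At zero this equals
$$a\,\frac{(1-e^{-\kappa'k/s})(1-e^{-\kappa'j/s})}{1-e^{-\kappa'}}\ge c\,\frac m{\bar s}(k\wedge j),$$
and it changes by a bounded factor on $[-1,1]$. So $T_K$ has the sign of $\chi_K'$, and
$$|T_K|\ge c\,\frac m{\bar s}(k\wedge j)(|\chi_K'|\wedge1).\tag{5.20}$$
Recall that $m/\bar s=z^{-1}\log^2n$.

**Step 2: The best subsets are nearly balanced.** With probability tending to one, the following three statements hold:

- $\hat r\ge t_{1/n}$;
- the conclusion of Lemma 5.4;
- $a\log(1/r_K)\le k(L+2\log n)$ for all $K\subseteq[p]$ with $k\le s$.

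The first and third follow from union bounds, the third using (5.1).

On this event, let $r_S\le t\wedge\hat rn^{1/a}$ and $K\subset S$. The third statement and (5.19) give $T_K\ge-Ck\log n$.

Applying Lemma 5.4 $j$ times, starting from $K$, gives $\hat r\le r_K(n^C/p)^{2j/m}$. Since $sL/m\le4\log n$, it follows that $a\log(r_K/r_S)\ge jL-Cj\log n$. By (5.19), $T_K\ge-Cj\log n$. Now (5.20) gives $\chi_K'\ge-Cz/\log n$ for every $K$, so $A_S^+$ holds.

In particular, if $\hat r<t'$, then the best subset satisfies $A^+\setminus A$. By (5.18) and Lemma 5.5(a), no subset satisfies $A^+\setminus A$, with probability tending to one. Hence $\hat r\ge t'$, and the argument above applies to every $S$ with $r_S\le t$. With probability tending to one, the sets counted by $N(x/\theta_n)$ are therefore exactly those satisfying $A$.

**Step 3: Overlapping subsets.** It remains to check the hypothesis of Lemma 5.5(b). It suffices to show that $h_K\le n^{-2(k\wedge j)}$ on $A$. If $t'\le r_S\le t$ and $\chi_K\ge z$, then (5.20) gives
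$$T_K\ge c\,\frac m{\bar s}(k\wedge j)(\chi_K\wedge1)\ge c(k\wedge j)\log^2n.\tag{5.21}$$
For $j<s/2$, the second bound in (5.4) and (5.19) give $h_K\le H_K\le n^{Cj}e^{-T_K}\le n^{-2j}$ on $A$.

Let $k\le s/2$ and put $\bar T_K=a\log(r_K/t^{k/s})$. This is a function of $(\mathbf y,\mathbb X_K)$. When $t'\le r_S\le t$, it satisfies $\bar T_K\le T_K\le\bar T_K+\log n$. The first bound in (5.4), with $x/\theta_n$ in place of $x$, gives
$$H_K\le\theta_n^{-1}n^{Ck}e^{-\bar T_K}.\tag{5.22}$$
To remove the factor $\theta_n^{-1}$, we show that a completion of $K$ must itself be nearly balanced.

Condition on $(\mathbf y,\mathbb X_K,r_S)$ with $t'\le r_S\le t$ and $\chi_K\ge z$. For other values, $A$ is impossible. By Lemma 5.2(b), the variables $V_I'=V_{K\cup I}/V_K$ form an independent $j$-column model. Its barriers are $v_i'=v_{k+i}/v_k$. On $A$ we have $V_I'\ge e^{-d}v'_{|I|}$, where $d=\log(V_K/v_k)\ge0$.

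The derivative of $\log\{(1-V)/V\}$ with respect to $\log V$ is $-1/(1-V)$. Hence $d\le(1-v_k)\chi_K$. For the same reason, the statistic $\Xi$ of the $j$-column model is at most
$$\frac d{1-v_1'}\le\frac{(1-\varrho^k)(1-\varrho^j)}{(1-\varrho^s)(1-\varrho)}\,\chi_K\le k\chi_K .$$
The conditional probability of $A$ is thus at most $\theta^{(j)}(k\chi_K)$. We claim that
$$\theta^{(j)}(k\chi_K)\le2n^{6k}\theta_ne^{T_K/2}.$$

If $k\chi_K\le z_1$, the claim follows from Lemma 5.7(b) and (c). Indeed, $\bar sk\chi_K\le C(\bar s^2/m)T_K=o(T_K)$ by (5.21).

If $k\chi_K>z_1$, then $T_K\ge cmz_1/\bar s\ge2s\log n$ by (5.14) and (5.21). The right side of the claim is then at least one, by Lemma 5.7(a).

Now integrate over $r_S$ and use (5.22). On $A$,
$$h_K\le H_K\cdot2n^{6k+1}\theta_ne^{\bar T_K/2}\le n^{Ck}e^{-\bar T_K/2}\le n^{-2k}.$$
Lemma 5.5(b) completes the proof. ∎

### 5.6. Proof of Proposition 3.1

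By Rado's theorem [see Postnikov (2009)], $\mathbf w\in\Pi$ if and only if $w_K\le q_1+\dots+q_k$ for all $K$. This is the condition $\Xi^0\le0$. On $\mathcal G$, (5.17) gives
$$\{\Xi\le-z_1\}\subseteq\{\Xi^0\le0\}\subseteq\{\Xi\le z_1\}.$$
Under the assumption of (i), $\bar sz_1\le Cs\sqrt n\log^{3/2}n/L\to0$. Lemma 5.7(a) and (b) then prove (i).

For (ii), note that
$$q_i=\frac1s+\frac{2L}{ms}\Big(\frac{s+1}2-i+o(1)\Big).$$
In its first $s-1$ coordinates, the permutohedron of $(1,\dots,s)$ has volume $s^{s-2}$ [Postnikov (2009)]. The Dirichlet density at the center of the simplex is $\Gamma(s/2)(s/\pi)^{s/2}$. Hence
$$\theta_n\sim\Gamma(s/2)\pi^{-s/2}s^{s/2-1}(2L/n)^{s-1}.$$

If $T=a\log(1/t)\sim sL=o(n)$, then $F(t)\sim(sL)^{s/2-1}e^{-T}/\Gamma(s/2)$ and $2T=-n\log t+o(1)$. Therefore
$$\theta_n\binom psF(t)\sim\frac{s^{s-2}}{s!}\Big(\frac p{\sqrt{\pi L}}\Big)^s\Big(\frac{2L^2}n\Big)^{s-1}e^{-T},$$
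and (ii) follows from Theorem 3.2. ∎
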